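\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Proposition}[Th]{Proposition}
\newtheorem{Corollary}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[Th]{Definition}
\newtheorem{remark}[Th]{Remark}
\newtheorem{ex}[Th]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Arat}{\mathcal{A}_{\mathrm{rat}}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\bl}{\bullet}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ann}{Ann}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\VMPUM}{VMPUM}

\title{Every smooth behavior over the complex Weyl algebra\\
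has a kernel representation of full row rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact linear modeling describes observed signals by all the linear partial
differential equations with polynomial coefficients that they satisfy.
We determine how many equations such a description needs. Let $R$ be any
matrix of rank $r$ over the $n$-th complex Weyl algebra. We prove that
$r$ suitable differential consequences of $R\bl u=0$ have the same
complex-valued smooth solutions on $\R^n$ as the whole system, and that
fewer than $r$ equations cannot define this solution set. In particular,
every system in one unknown function has the same global smooth solutions
as a single equation. No holonomicity, ellipticity or growth condition is
assumed. Stafford's theorems give $r+1$ equations, which is optimal if the
module of equations has to be preserved. We remove the last equation by
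analytic means, using a unique continuation theorem at characteristic
points. Applications concern the most powerful unfalsified models of
arbitrary sets of smooth signals and regular interconnections.
\end{abstract}

Key words: Weyl algebra, linear exact modeling, kernel representation,
overdetermined system, unique continuation.

MSC 2020 classification: 16S32, 35N10, 35A02, 93B25.

\tableofcontents

\section{Introduction}

In the behavioral approach to system identification, one looks for the
smallest solution set of a linear system that contains some given signals.
For equations with constant coefficients, this most powerful unfalsified
model was studied in \cite{AW} for one independent variable and in
\cite{Z} for several. Schindelar, Levandovskyy and Zerz \cite{SLZ}
investigated its counterpart with polynomial coefficients, the $\VMPUM$.
They computed it by Gr\"obner bases and noticed that the output tends to
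be redundant. For the signal $x_1^3-x_2^2$, they found six differential
equations and reduced these to three \cite[Example 4.3, Remark 4.4]{SLZ}.
This raises the question of how many equations a model really needs.

Let us fix the setting. Put
\[
\W=\C[x_1,\dots,x_n]\langle\partial_1,\dots,\partial_n\rangle,
\qquad \A=\mathcal{C}^\infty(\R^n,\C),
\]
and write $\bl$ for the action of the Weyl algebra $\W$ on $\A$.
A \textbf{behavior} is a set
\[
\B=\Sol(R)=\{u\in\A^m\mid R\bl u=0\},\qquad R\in\W^{k\times m},
\]
and $R$ is called a \textbf{kernel representation} of $\B$. The rank of
$R$ is taken over the skew field of fractions of $\W$.

For ordinary differential equations with constant coefficients, one can
always choose $R$ with independent rows. Much of one-dimensional systems
theory rests on this fact \cite{Wi}. It fails for partial differential
equations with constant coefficients, and behaviors with such a
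representation form a special class, called regular; see \cite{Ob,RW}.
The following example suggests that polynomial coefficients may change
the picture.

\begin{ex}\label{exIntro}
Let $n\geq 2$.
\begin{enumerate}
\item The constants are defined by
$\partial_1\bl u=\dots=\partial_n\bl u=0$. By Krull's height theorem,
$n$ equations are needed if the coefficients are constant. However, a
smooth solution of the single equation $\sum_i x_i\partial_i\bl u=0$ is
constant on each line through the origin, hence constant.
\item On $\C^d=\R^{2d}$, the single equation
$\sum_j\bar z_j\,\partial u/\partial\bar z_j=0$ has the same smooth
solutions as the Cauchy--Riemann system, by Forelli's theorem \cite{Fo}.
\end{enumerate}
\end{ex}

Both reductions use special features of the system. Our main result says
that such a reduction is always possible.

\begin{Th}\label{main}
Let $n\geq1$ and let $R\in\W^{k\times m}$ have rank $r$. Then there is a
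matrix $X\in\W^{r\times k}$ such that
\[
\Sol(XR)=\Sol(R)\quad\text{in }\ \mathcal{C}^\infty(\R^n,\C)^m .
\]
Every kernel representation of $\Sol(R)$ over $\W$ has rank $r$. Hence
$XR$ has full row rank, and $r$ is the least number of equations that
define $\Sol(R)$.
\end{Th}

The closest earlier result is due to Stafford \cite{St}. His theorems
imply that a submodule of rank $r$ of $\W^{1\times m}$ has $r+1$
generators. They were made constructive in \cite{Le,QR}. The recent proof
of Stafford's cyclicity conjecture \cite{AMP} reduces the number of
unknowns of a system with torsion module to one. All these results
preserve the module associated with the system, at least up to
isomorphism. For generators of the module of equations, $r+1$ is optimal,
since $\W\partial_1+\W\partial_2$ is not principal.

Theorem \ref{main} has no local analogue either. By Cimpri\v{c}'s
Nullstellensatz \cite{Ci}, the analytic solution germs determine the
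module of equations up to polynomial factors. For instance, the single
equation in Example \ref{exIntro}(1) has many nonconstant solutions away
from the origin. For rapidly decreasing signals, one can replace $R$ by
the square matrix $R^*R$ and integrate by parts, compare
\cite[Example 8]{Ci}. For arbitrary smooth signals this fails: it would
replace the constants by the harmonic functions.

We deduce Theorem \ref{main} from the following completion theorem.

\begin{Th}\label{completion}
Let $n\geq2$ and let $A_1,A_2\in\W$ be nonzero. Then there are
$C_1,C_2\in\W$ such that
\[
\begin{bmatrix}A_1&A_2\\ C_1&C_2\end{bmatrix}:\A^2\longrightarrow\A^2
\]
is injective.
\end{Th}

Let us outline the proof. If we add the equation $v_2=C\bl v_1$ to
$A\bl v_1+B\bl v_2=0$, we obtain $(A+BC)\bl v_1=0$. So we would like to
make $A+BC$ injective. Section \ref{secInj} achieves this, up to a power
of $|x|^2$, when $B$ has a suitable singularity at the origin. The
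singularity forces solutions to vanish near $0$. The factor $C$ is
essentially a product of powers of complex vector fields. It carries the
vanishing across every sphere around $0$, including the points where the
sphere is characteristic for $B$. In Section \ref{secProof}, we reduce an
arbitrary row to this situation. Sections \ref{secAlg} and \ref{secUni}
provide the algebraic and analytic tools, and Section \ref{secApp} returns
to modeling.

\section{Operators of Euler type}\label{secAlg}

\textbf{Assumptions and notations:} Up to and including the proof of
Theorem \ref{completion}, we suppose that $n\geq2$. Let
$\D=\C(x)\langle\partial\rangle$ be the rational Weyl algebra. Both $\W$
and $\D$ are Noetherian domains. Hence any two nonzero elements have a
nonzero common left multiple and a nonzero common right multiple. Nonzero
polynomials act injectively on $\A$, so $\A$ embeds into the left
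$\D$-module
\[
\Arat=\{v/f\mid v\in\A,\ 0\neq f\in\R[x]\}.
\]
The principal symbol of an operator $Q$ is denoted by $\sigma_Q(x,\xi)$,
where $\sigma_{\partial_i}=\xi_i$. The Hamilton field of $f(x,\xi)$ is
$\Ham_f=\sum_i(f_{\xi_i}\partial_{x_i}-f_{x_i}\partial_{\xi_i})$. For a
vector field $G$, we write $\Ham_G$ instead of $\Ham_{\sigma_G}$.

We start with a linear version of Kolchin's theorem of the primitive
element \cite{Ko}. It will matter that the multiplier is a function.

\begin{Lemma}\label{primitive}
Let $M$ be a torsion left $\D$-module and $m_1,m_2\in M$. Then there is
$g\in\C[x]$ with $\D(m_1+gm_2)=\D m_1+\D m_2$. In particular, finitely
generated torsion $\D$-modules are cyclic.
\end{Lemma}

\begin{proof}
Choose $0\neq Q\in\W$ with $Qm_1=Qm_2=0$, and let $q=\ord Q$. Modulo
$\D(m_1+gm_2)$, the element $m_2$ is annihilated by $Q$ and by $Qg$.
Thus it suffices to find $g$ with $\D Q+\D Qg=\D$.

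Let $a\in\C^n$ satisfy $\sigma_Q(a,\cdot)\neq0$, and let $\mathfrak m_a$
be its maximal ideal. The operator $\sigma_Q(a,\partial)$ maps the forms
of degree $j$ in $x-a$ onto those of degree $j-q$. So the polynomials $w$
of degree at most $k$ with $Q\bl w\in\mathfrak m_a^{k-q+1}$ form a space
$J_a$ of dimension
\[
\binom{n+k}{n}-\binom{n+k-q}{n}=O(k^{n-1}).
\]
A triple $(a,w,w')$ with $w,w'\in J_a$ and $w(a)=1$ determines a unique
polynomial $g$ of degree at most $k$ with $gw\equiv w'$ modulo
$\mathfrak m_a^{k+1}$. These $g$ form a constructible set of dimension
$O(k^{n-1})$. For large $k$, we can choose $g$ of degree at most $k$
outside this set.

Suppose that $\D Q+\D Qg\neq\D$. Let $\mathbb F\subset\C$ be the field
generated by the coefficients of $Q$ and $g$. Then there is an
$\mathbb F(x)$-linear map
$\ell:\mathbb F(x)\langle\partial\rangle\to\mathbb F(x)$ with $\ell(1)=1$
that vanishes on the left ideal generated by $Q$ and $Qg$. Take
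$a\in\C^n$ with coordinates algebraically independent over $\mathbb F$,
so that $\sigma_Q(a,\cdot)\neq0$. The formal series
$w=\sum_\alpha\ell(\partial^\alpha)(a)\,(x-a)^\alpha/\alpha!$ satisfies
$(L\bl w)(a)=\ell(L)(a)$ for all $L\in\mathbb F(x)\langle\partial\rangle$.
Hence $w(a)=1$ and $Q\bl w=Q\bl(gw)=0$. Truncating $w$ and $gw$ at degree
$k$ contradicts the choice of $g$.
\end{proof}

The \textbf{weight} of a monomial $x^\alpha\partial^\beta$ is
$|\alpha|-|\beta|$. Let $\W(k,j)$ be the span of the monomials of order at
most $k$ and weight at least $j$. Put $\theta=\sum_i x_i\partial_i$. If
$S$ is homogeneous of weight $j$, then $(\theta-j)S=S\theta$.

\begin{definition}
An operator $Q\in\W$ of order $q\geq0$ is of \textbf{Euler type} if
\[
Q=p(\theta)+Q_+,\qquad Q_+\in\W(q,1),
\]
where $p$ is a polynomial of degree $q$ without integer roots.
\end{definition}

Products of operators of Euler type are of Euler type. If $Q$ is of Euler
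type and has order $q$, then the same holds for all elements of
$Q+\W(q,1)$. We will often use the operator
\begin{equation}\label{defE}
E=(\theta+\tfrac12)^2+|x|^4(\partial_1^2+\dots+\partial_n^2).
\end{equation}
It is of Euler type, and it is elliptic on $\R^n\setminus\{0\}$, since
$\sigma_E=(x\cdot\xi)^2+|x|^4|\xi|^2$.

The next lemma refines the Ore condition. Its first part is standard. The
second part is an algebraic analogue of the stability of Fuchsian systems
under passage to submodules, compare \cite{LM}.

\begin{Lemma}\label{ore}
Let $Q,S\in\W$ and $Q\neq0$. Then there is $Q'\in\W$ such that
$Q'S\in\W Q$ and $\sigma_{Q'}$ is a power of $\sigma_Q$. If $Q$ is of
Euler type, then $Q'$ can be chosen of Euler type as well.
\end{Lemma}

\begin{proof}
The ring $\bigoplus_{k\geq0,\,j\in\Z}\W(k,j)s^kt^j\subset\W[s,t^{\pm1}]$
is generated by the central elements $s,t^{-1}$ and the elements $x_it$,
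$\partial_ist^{-1}$. It is an iterated Ore extension of a polynomial ring
by derivations, hence Noetherian. Put $I=\W S+\W Q$. The left ideal
$\bigoplus(I\cap\W(k,j))s^kt^j$ has finitely many homogeneous generators.
Expressing these in terms of $S$ and $Q$, we find a constant $c$ with
\begin{equation}\label{artinrees}
I\cap\W(k,j)\subseteq\W(k+c,j-c)\,S+\W Q\qquad\text{for all }k,j.
\end{equation}

Let $Q=p(\theta)+Q_+$ be of Euler type and of order $q$. Then
$Q_j=p(\theta-j)+Q_+$ is of Euler type and has the symbol $\sigma_Q$. For
$L\in\W(k,j)$, we have
\[
Q_jL-LQ\in\W(k+q-1,j+1),
\]
because both the terms of order $k+q$ and the terms of weight $j$ cancel.
Choose $k,j$ with $S\in\W(k,j)$, and define $S_0=S$,
$S_{i+1}=Q_{j+i}S_i-S_iQ$. Then
\[
S_l\in I\cap\W(k+l(q-1),j+l),\qquad
S_l\equiv Q_{j+l-1}\cdots Q_j\,S\pmod{\W Q}.
\]
For large $l$, (\ref{artinrees}) gives $U\in\W(lq-1,1)$ with
$S_l\equiv US$. Now take $Q'=Q_{j+l-1}\cdots Q_j-U$. For arbitrary $Q$,
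use the same argument with $Q_j=Q$ and disregard the weights.
\end{proof}

\section{Uniqueness theorems}\label{secUni}

We use Holmgren's theorem in the following form \cite[Theorem 8.6.5]{Ho}.
Let $Q$ have analytic coefficients near $z$, and let $\varphi$ be a smooth
real function with $d\varphi(z)\neq0$ and $\sigma_Q(z,d\varphi(z))\neq0$.
If a solution of $Q\bl v=0$ vanishes where $\varphi<\varphi(z)$, then it
vanishes near $z$. Consequently, a smooth solution that is flat on a
noncharacteristic hypersurface vanishes near it. Here \textbf{flat} means
that all derivatives, including the function itself, are zero.

We also use a basic fact on real algebraic sets \cite[Section 3.3]{BCR}.
Let $Y$ be a nonempty Zariski open subset of such a set. Then $Y$ has a
point near which it is a submanifold whose conormal spaces consist of the
differentials of the real polynomials vanishing on $Y$. We call such a
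point regular.

\subsection{Uniqueness at the origin}

The following lemma is a case of the uniqueness theorem of Baouendi and
Goulaouic for Fuchsian operators \cite{BG}. For polynomial coefficients,
it has a short direct proof.

\begin{Lemma}\label{origin}
Let $Q$ be of Euler type, $K\geq0$ an integer, and $v\in|x|^{-2K}\A$.
If $Q\bl v=0$, then $v$ vanishes in a punctured neighborhood of $0$.
\end{Lemma}

\begin{proof}
We may assume that $q=\ord Q\geq1$. In polar coordinates $x=r\omega$, we
have $\theta=r\partial_r$ and
$r\partial_i=\omega_i\theta+\sum_l\omega_l\Omega_{li}$, where
$\Omega_{li}=x_l\partial_i-x_i\partial_l$. Hence
\[
Q=p(\theta)+r\sum_{j=0}^q a_j\theta^j,
\]
where $a_j$ is a polynomial in $r$, the $\omega_i$ and the $\Omega_{li}$,
of degree at most $q-j$ in the $\Omega_{li}$. The function $v$ has an
asymptotic expansion $\sum_{j\geq-2K}r^jv_j(\omega)$, which may be
differentiated termwise. A lowest nonzero term would satisfy $p(j)v_j=0$,
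which is impossible. So $v$ and its derivatives are $O(r^N)$ for all $N$.

Let $\Lambda$ act as multiplication by $l$ on the spherical harmonics of
degree $l$. Put $\tau=r^{1/q}$. For a parameter $\kappa\geq1$ and
$\kappa\tau\leq1$, define
\[
\|f\|_s=\|e^{-\kappa\tau\Lambda}(1+\tau\Lambda)^sf\|_{L^2(S^{n-1})},
\qquad |s|\leq q.
\]
Multiplication by $\omega_i$ changes the degree by $\pm1$, so it is
bounded in these norms, uniformly in $\kappa$ and $r$. Moreover,
$\|\tau\Omega_{li}f\|_{s-1}\leq\|f\|_s$. Consider the functions of $r$
\[
F=\sum_{j<q}\|\theta^j\bl v\|_{q-j-1}^2,\qquad
Y=\sum_{j<q}\|\theta^j\bl v\|_{q-j-1/2}^2\ \geq F.
\]
For small $r$, the coefficient of $\theta^q$ in $Q$ can be inverted by a
Neumann series. Since $r=\tau^q$, the equation then gives
$\|\theta^q\bl v\|_{-1/2}^2\leq CY$. Differentiating $F$ and applying the
Cauchy--Schwarz inequality, we get
\[
rF'\leq-\frac{2\kappa}{q}(Y-F)+C'Y,
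\]
where $C'$ does not depend on $\kappa$. Fix $\kappa\geq qC'/2$. Then
$r^{-2\kappa/q}F$ is nonincreasing for small $r$. It tends to zero as
$r\to0$, so $F=0$ for small $r$.
\end{proof}

\subsection{Uniqueness from finitely many hypersurfaces}

Next we show that finitely many algebraic hypersurfaces detect all
solutions of an equation. They depend only on the principal symbol.

\begin{Lemma}\label{barrier}
Let $0\neq\sigma\in\C[x,\xi]$ be homogeneous in $\xi$, and let
$U=\{x\in\R^n\mid\sigma(x,\cdot)\neq0\}$. There are finitely many nonzero
$h_j\in\R[x]$ such that the hypersurfaces
\[
\Gamma_j=\{x\in\R^n\mid h_j(x)=0,\ dh_j(x)\neq0,\ \sigma(x,dh_j(x))\neq0\}
\]
have the following property. Let $U'$ be a connected component of $U$.
Let $Q\in\W$ be such that every zero of $\sigma_Q$ in
$U'\times(\R^n\setminus\{0\})$ is a zero of $\sigma$. If a smooth solution
of $Q\bl v=0$ on $U'$ is flat on all $\Gamma_j\cap U'$, then $v=0$.
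\end{Lemma}

\begin{proof}
Replacing $\sigma$ by $|\sigma|^2|\xi|^2$, we may assume that $\sigma$ is
real, of degree $\mu>0$ in $\xi$. Let $f=\partial_\xi^\alpha\sigma$ for
some $\alpha$, and let $(x_0,\xi_0)\in U\times\R^n$ satisfy
$\partial_\xi f(x_0,\xi_0)\neq0$. The integral curve of $\Ham_f$ through
this point projects to the germ of an immersed curve $x(s)$ in $U$. We
call such a germ a ray. Its Taylor coefficients are polynomials in
$(x_0,\xi_0)$.

\emph{Step 1: An exhaustion function.}
Let $\delta(x)$ be the sum of the squares of the coefficients of
$\sigma(x,\cdot)$. Fix $N>2n\mu$. For each real polynomial $p$ of degree
at most $N$, the function
\[
\varphi=|x|^{2N}+1/\delta+p
\]
has compact sublevel sets in $U$. We claim that $p$ can be chosen such
that
\[
Z=\{x\in U\mid\sigma(x,d\varphi(x))=0\}
\]
contains no ray.

Fix a ray. Since it is immersed, the affine map that sends $p$ to
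$\eta(s)=d\varphi(x(s))$ modulo $s^N$ is onto $(\R[s]/(s^N))^n$. After a
linear change of $\xi$, the coefficient of $\xi_1^\mu$ in
$\sigma(x_0,\xi)$ is nonzero. For fixed polynomials
$\eta_2(s),\dots,\eta_n(s)$, the expression $\sigma(x(s),\eta)$ is then a
unit times $\prod_{i=1}^\mu(\eta_1-\zeta_i(s))$ with Puiseux series
$\zeta_i$. If it is $O(s^N)$, then $\eta_1-\zeta_i=O(s^{N/\mu})$ for some
$i$. This leaves finitely many choices for the first $\lceil N/\mu\rceil$
coefficients of $\eta_1$. So the condition
$\sigma(x(s),d\varphi(x(s)))=O(s^N)$ has codimension at least $N/\mu>2n$
in the space of all $p$. It is semialgebraic in $(p,x_0,\xi_0)$, and there
are only finitely many $f$. The claim follows by counting dimensions.

\emph{Step 2: Covering $Z$.}
Let $Y\subseteq Z$ be nonempty and Zariski closed in $U$. We claim that
there are $y\in Y$ and $h\in\R[x]$ with $h|_Y=0$ and
$\sigma(y,dh(y))\neq0$. Otherwise, $\sigma$ vanishes on the conormal
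bundle $\mathcal N$ of $Y$ near a regular point. Since $Y\subseteq U$, not
all $\xi$-derivatives of $\sigma$ vanish on $\mathcal N$. Hence some
$f=\partial_\xi^\alpha\sigma$ vanishes on $\mathcal N$ while
$\partial_\xi f$ does not. As $\mathcal N$ is Lagrangian, $\Ham_f$ is
tangent to it. Thus $Y$ contains a ray, contrary to Step 1.

Now replace $Y$ by its proper closed subset
$\{x\in Y\mid\sigma(x,dh(x))=0\}$ and repeat. Starting from $Y=Z$, this
process terminates and yields polynomials $h_j$ with
$Z\subseteq\bigcup_j\Gamma_j$.

\emph{Step 3.} Suppose that $v\neq0$. Then $\varphi$ attains its minimum
on $\supp v$ at some $z\in U'$. Holmgren's theorem implies $z\in Z$, and
this is also true if $d\varphi(z)=0$. So $z$ lies on some $\Gamma_j$. But
then $v$ vanishes near $z$, a contradiction.
\end{proof}

\subsection{Uniqueness at characteristic points}

The following theorem is our main analytic tool. It imposes no condition
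on the multiplicities of the characteristics of $B$, apart from finite
vanishing order along one curve, and none on the lower order terms of $B$.

\begin{Th}\label{crossing}
Let $\varphi$ be a real analytic function near $z\in\R^n$ with
$d\varphi(z)\neq0$. Let $G$ be a complex vector field with analytic
coefficients such that $G=X+O(|x-z|^2)$, where $X$ is a real analytic
vector field with
\[
(X\bl\varphi)(z)=0,\qquad (X^2\bl\varphi)(z)<0.
\]
Let $k\geq0$, and let $A,B,F$ be differential operators with analytic
coefficients such that
\[
\ord A<\ord B,\qquad \sigma_F(z,d\varphi(z))\neq0,\qquad
(\Ham_G^k\sigma_B)(z,d\varphi(z))\neq0.
\]
If a smooth solution $v$ of
\[
\bigl(B(G+1)^kF+A\bigr)\bl v=0
\]
near $z$ vanishes where $\varphi<\varphi(z)$, then it vanishes near $z$.
\end{Th}

The model case is the operator $y_1^k\partial_1^k$. Its transpose is
surjective on power series, so all moments of a compactly supported
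solution vanish. The use of moments is in the spirit of Strichartz's local
uniqueness theorem for the Radon transform \cite{Sz}; see also \cite{BQ}.

\begin{proof}
\emph{Step 1: Coordinates.}
We may assume that $\varphi(z)=0$. Choose real analytic coordinates $t$
centered at $z$ with $X=\partial/\partial t_1$ and $dt_n=d\varphi$ at $z$.
Replace $t_n$ by $t_n+M(t_2^2+\dots+t_n^2)$ with $M$ large. Since
$(X^2\bl\varphi)(z)<0$, the function $t_n-\varphi$ then has a
nondegenerate minimum $0$ at $z$.

Extend $G$ holomorphically. Let $y_1,\dots,y_n$ be the solutions of
$G\bl y_j=\delta_{1j}$ with $y=t$ on $t_1=0$. They are holomorphic
coordinates with $G=\partial/\partial y_1$ and $y=t+O(|t|^3)$. We regard
them as complex-valued functions on $\R^n$ and put $|y|=\max_j|y_j|$.
There is $c>0$ such that, near $z$,
\begin{equation}\label{convex}
\operatorname{Re}y_n\geq c|y|^2\quad\text{and}\quad t_n\geq0
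\qquad\text{on }\supp v.
\end{equation}
We write all operators in terms of the $\partial/\partial y_j$, with
convergent power series in $y$ as coefficients. By Stokes' theorem, we can
integrate by parts with respect to $dy=dy_1\wedge\dots\wedge dy_n$ as
usual.

For an operator $Q$, put $\gamma_Q(y)=\sigma_Q(y,dy_n)$. Then
$\gamma_F(0)\neq0$. Since $\Ham_G=\partial/\partial y_1$, the series
$\gamma_B(y_1,0,\dots,0)$ has a finite vanishing order $\mu\leq k$. We
have $(G+1)^k=e^{-y_1}G^ke^{y_1}$. Absorbing the exponentials into $B$ and
$F$ preserves these two properties. So we may assume that
\begin{equation}\label{chain}
v_1=F\bl v,\qquad v_2=G^k\bl v_1,\qquad B\bl v_2=-A\bl v.
\end{equation}

\emph{Step 2: Moments.}
For a polyradius $\rho\in(0,1]^n$, let $\mathcal O_\rho$ be the Banach
algebra of series $f=\sum f_\alpha y^\alpha$ with
$\|f\|=\sum|f_\alpha|\rho^\alpha<\infty$. Take $\rho$ so small that
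$\mathcal O_\rho$ contains the $t_j$, the series $1/\gamma_F$, and the
coefficients of $A,B,F$ and of their transposes. Let $b$ be the
coefficient of $y_1^\mu$ in $\gamma_B$. Choosing first $\rho_1$ and then
the other $\rho_j$ small, we also achieve
$\|\gamma_B-by_1^\mu\|\leq|b|\rho_1^\mu/2$. A Neumann series then gives
the Weierstrass division of any $f\in\mathcal O_\rho$:
\begin{equation}\label{division}
f=\gamma_Bf_1+f_0,\qquad\deg_{y_1}f_0<\mu,\qquad
\|f_1\|+\|f_0\|\leq C\|f\|.
\end{equation}

Write $t_n-y_n=\sum_{|\alpha|\geq3}g_\alpha y^\alpha$. Choose $s_0\leq1$
and $C_0$ such that $\sum|g_\alpha|s^{|\alpha|}\leq C_0s^3$ for
$0\leq s\leq s_0$. Fix a smooth cutoff function $\chi$, equal to $1$ near
$z$, on whose support (\ref{convex}) is valid and
\begin{equation}\label{cutoff}
|y_j|\leq\rho_j/2,\qquad 2|y|\leq s_0,\qquad 8C_0|y|\leq c.
\end{equation}
For smooth $w$ with $\supp w\subseteq\supp v$ and for $\lambda\geq1$,
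define
\[
L_w(f)=\int\chi\,w\,e^{-\lambda y_n}f\,dy,\qquad
[w]=\sup_\alpha\rho^{-\alpha}|L_w(y^\alpha)|.
\]
Thus $[w]$ is a function of $\lambda$, namely the norm of the functional
$L_w$ on $\mathcal O_\rho$. We have $[fw]\leq\|f\|\,[w]$ and
\begin{equation}\label{trivial}
\rho^{-\alpha}|L_w(y^\alpha)|\leq C_w2^{-|\alpha|}.
\end{equation}
In what follows, $\lambda$ is large, and $\mathcal E$ denotes any term
that is $O(e^{-\varepsilon\lambda})$ for some $\varepsilon>0$, uniformly
in $\alpha$.

We claim that for $Q\in\{A,B,F\}$ of order $q$ and for every $\eta>0$,
\begin{equation}\label{symbol}
[\lambda^{-q}\,Q\bl w-\gamma_Qw]\leq\eta\,[w]+\mathcal E.
\end{equation}
Let $\delta>0$. By (\ref{trivial}), the monomials with
$|\alpha|>\delta\lambda$ contribute $\mathcal E$. For the other monomials,
we integrate by parts. The terms in which $\chi$ is differentiated
contribute $\mathcal E$, by (\ref{convex}). What remains is
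$L_w(f_\alpha)$, where
\[
f_\alpha=\lambda^{-q}e^{\lambda y_n}\,Q^{T}\bl(e^{-\lambda y_n}y^\alpha)
-\gamma_Qy^\alpha
\]
and $Q^T$ is the transpose of $Q$. Each term of $f_\alpha$ contains a
factor $\lambda^{-1}$ or a derivative $\lambda^{-1}\partial/\partial y_j$
applied to $y^\alpha$. Hence
$\|f_\alpha\|\leq C(\delta+\lambda^{-1})\rho^\alpha$ for $\delta\leq1$.
Taking $\delta$ small proves (\ref{symbol}).

\emph{Step 3: Exponential decay.}
We have $[v]\leq C[\gamma_Fv]$. So (\ref{symbol}) with small $\eta$ yields
\begin{equation}\label{est1}
[v]\leq C\lambda^{-\ord F}[v_1]+\mathcal E.
\end{equation}
Since $G\bl y_n=0$, integration by parts gives
\[
L_{v_2}(y^\alpha)=(-1)^kL_{v_1}(G^k\bl y^\alpha)+\rho^\alpha\mathcal E.
\]
The error is uniform in $\alpha$, because $|y_j|\leq\rho_j/2$ on
$\supp\chi$. The indices with $\alpha_1\geq k$ show that
\begin{equation}\label{est2}
[v_1]\leq[v_2]+\mathcal E.
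\end{equation}
The indices with $\alpha_1<k$ show that
$|L_{v_2}(f_0)|\leq\|f_0\|\,\mathcal E$ for the remainder $f_0$ in
(\ref{division}). Therefore $[v_2]\leq C[\gamma_Bv_2]+\mathcal E$. Using
(\ref{symbol}) for $B$ and for $A$, together with (\ref{chain}), we obtain
\begin{equation}\label{est3}
[v_2]\leq C\lambda^{-\ord B}[A\bl v]+\mathcal E
\leq C'\lambda^{-1}[v]+\mathcal E.
\end{equation}
By (\ref{est1})--(\ref{est3}), we have
$[v]\leq C\lambda^{-1}[v]+\mathcal E$. Hence
$[v]=O(e^{-\varepsilon\lambda})$ for some $\varepsilon>0$, which we now
fix.

\emph{Step 4: Return to the real coordinate $t_n$.}
Expand $e^{-\lambda(t_n-y_n)}=\sum c_\alpha y^\alpha$. Then
$\sum|c_\alpha|s^{|\alpha|}\leq e^{C_0\lambda s^3}$ for $s\leq s_0$. Fix
$0<s\leq s_0$ and then $\kappa>0$ such that
$C_0s^3+\kappa\log(1/s)\leq\varepsilon/2$. Split the series as $f'+f''$,
where $f'$ contains the terms with $|\alpha|\leq\kappa\lambda$. Then
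\[
\|f'\|\leq s^{-\kappa\lambda}e^{C_0\lambda s^3}
\leq e^{\varepsilon\lambda/2}.
\]
On $\supp(\chi v)$, we use the majorant at the radius $2|y|$. By
(\ref{convex}) and (\ref{cutoff}),
\[
|e^{-\lambda y_n}f''|\leq
2^{-\kappa\lambda}e^{8C_0\lambda|y|^3-c\lambda|y|^2}
\leq2^{-\kappa\lambda}.
\]
Put $\varepsilon'=\min(\varepsilon/2,\kappa\log2)$. For every polynomial
$p(t)$, we get
\[
\int\chi\,v\,p\,e^{-\lambda t_n}\,dy
=L_v(pf')+O(2^{-\kappa\lambda})=O(e^{-\varepsilon'\lambda}).
\]
The left hand side is the Laplace transform of a compactly supported
measure on $[0,\infty)$, the image of $\chi vp\,dy$ under $t_n$. By the
theorems of Phragm\'en--Lindel\"of and Paley--Wiener, this measure is
supported in $[\varepsilon',\infty)$. Note that $\varepsilon'$ does not
depend on $p$. So for every continuous $\zeta$ supported in
$(-\infty,\varepsilon')$, all moments of $\chi v\,\zeta(t_n)\,dy$ vanish.
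It follows that $\chi v=0$ where $t_n<\varepsilon'$.
\end{proof}

\section{Construction of injective operators}\label{secInj}

In this section, we put $\varphi=|x|^2/2$ and identify $d\varphi(x)$ with
$x$. A real algebraic set $Z\subset\R^n$ is called \textbf{admissible} if
it contains neither the origin nor a sphere centered at the origin. We
first construct vector fields to which Theorem \ref{crossing} applies.

\begin{Lemma}\label{field}
Let $Z\neq\emptyset$ be admissible and $0\neq b\in\C[x,\xi]$. Then there
are a vector field $G\in\W$, an integer $k\geq0$ and a real algebraic set
$Z'\subsetneq Z$ with the following properties.
\begin{enumerate}
\item The operator $G+1$ is of Euler type.
\item We have $\sigma_G(x,x)\neq0$ for all $x\in\R^n$ outside
$Z\cup\{0\}$.
\item At each $z\in Z\setminus Z'$, the field $G$ satisfies the hypothesis
of Theorem \ref{crossing}, and $(\Ham_G^kb)(z,z)\neq0$.
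\end{enumerate}
\end{Lemma}

\begin{proof}
There are $z\in Z$ and $h\in\R[x]$ with $h|_Z=0$ and
$\nabla h(z)\notin\R z$. Otherwise, near a regular point, $Z$ would be an
open subset of $\R^n$ or of a sphere centered at $0$. Being algebraic, it
would then contain such a sphere.

Let $f_1,\dots,f_l\in\R[x]$ define $Z$, and put $\psi=h^2+\sum_jf_j^2$.
Define
\[
X=|x|^2h\,\theta-\sum_j\bigl(|x|^2h_{x_j}-(x\cdot\nabla h)\,x_j\bigr)
\partial_j,\qquad G=X+i\psi\,\theta+|x|^2\psi\,V,
\]
where $V$ is a real polynomial vector field that will be chosen below.
We have $G\in i\psi(0)\theta+\W(1,1)$ and $\psi(0)>0$, which gives (1).
The imaginary part of $\sigma_G(x,x)$ is $\psi|x|^2$, which gives (2).
The difference $G-X$ vanishes to second order at each point of $Z$.
Further, $X\bl\varphi=|x|^4h$. So on $Z$, we have $X\bl\varphi=0$ and
\[
X^2\bl\varphi=-|x|^4\bigl(|x|^2|\nabla h|^2-(x\cdot\nabla h)^2\bigr)\leq0,
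\]
with strict inequality at $z$. It remains to find $V$ and $k$ with
$(\Ham_G^kb)(z,z)\neq0$ at this one point. Then (3) holds for
\[
Z'=\{x\in Z\mid(X^2\bl\varphi)(x)\cdot(\Ham_G^kb)(x,x)=0\}.
\]

Put $G_0=X+i\psi\theta$. Let $\gamma(s)=(x(s),\xi(s))$ be the complex
integral curve of $\Ham_{G_0}$ with $\gamma(0)=(z,z)$. The vector
$x'(0)=X(z)$ is real and $(X\bl h)(z)\neq0$. Hence the coefficient of
$s^2$ in $\psi(x(s))$ is positive. Fix a small $s_0$ with
$\psi(x(s_0))\neq0$ and $\xi(s_0)\neq0$.

Consider $\Phi=\id+\psi^2Y$ for small affine maps $Y:\C^n\to\C^n$. These
maps are biholomorphic on a fixed ball containing $x(s)$ for
$|s|\leq|s_0|$. Their cotangent lifts $\hat\Phi$ fix $(z,z)$. As $Y$
varies, the $1$-jet of $\Phi$ at $x(s_0)$ fills a neighborhood of the
$1$-jet of the identity. So $\hat\Phi(\gamma(s_0))$ fills a neighborhood
of $\gamma(s_0)$, and we can choose $Y$ with
$b(\hat\Phi(\gamma(s_0)))\neq0$. The curve $\hat\Phi\circ\gamma$ is the
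integral curve of $\Ham_{G_1}$ through $(z,z)$, where $G_1=\Phi_*G_0$.
Therefore $(\Ham_{G_1}^kb)(z,z)\neq0$ for some $k$.

Both $\Phi-\id$ and its differential are divisible by $\psi$, and
$\psi\circ\Phi$ is a unit multiple of $\psi$ near $z$. Thus
$G_1=G_0+(\sum_jx_j^2)\,\psi V_1$ for a holomorphic vector field $V_1$
near $z$. Now $(\Ham_G^kb)(z,z)$ is a polynomial in a finite jet of $V$ at
$z$. It is nonzero at the complex jet of $V_1$, hence also at some real
jet. We take for $V$ a real polynomial vector field with this jet.
\end{proof}

\begin{Proposition}\label{coset}
Let $B\in\W$ be of Euler type. Suppose that there is an admissible set $Z$
such that $\sigma_B(x,x)\neq0$ for all $x\in\R^n$ outside $Z\cup\{0\}$.
Then for every $A\in\W$, there are $C\in\W$ and an integer $K\geq0$ such
that $A|x|^{2K}+BC$ is injective on $|x|^{-2K}\A$.
\end{Proposition}

\begin{proof}
Put $B_0=BE^e$, where $E$ is given by (\ref{defE}) and $e$ is so large
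that $\ord B_0>\ord A$. Put $Z_0=Z$. As long as $Z_{j-1}\neq\emptyset$,
apply Lemma \ref{field} to $Z_{j-1}$ and the symbol of $B_{j-1}$. Call the
result $G_j,k_j,Z_j$, and set
\[
B_j=B_{j-1}(G_j+1)^{k_j}.
\]
The algebraic sets $Z_j$ decrease strictly, so $Z_l=\emptyset$ for some
$l$. Write $B_l=BC$ and take $2K>\ord A$. Then
\[
S=A|x|^{2K}+B_l
\]
is of Euler type and has the same principal symbol as $B_l$.

Let $v\in|x|^{-2K}\A$ satisfy $S\bl v=0$. By Lemma \ref{origin}, $v$
vanishes near the origin. Suppose that $v\neq0$, and let $z\neq0$ be a
point of $\supp v$ of minimal norm. If $z\notin Z$, then
$\sigma_S(z,z)\neq0$, which contradicts Holmgren's theorem. Hence
$z\in Z_{j-1}\setminus Z_j$ for some $j$. Write
\[
S=B_{j-1}(G_j+1)^{k_j}F+A|x|^{2K},\qquad
F=(G_{j+1}+1)^{k_{j+1}}\cdots(G_l+1)^{k_l}.
\]
Since $z\notin Z_j$, Lemma \ref{field}(2) shows that
$\sigma_F(z,z)\neq0$. By Theorem \ref{crossing}, $v$ vanishes near $z$,
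which is again a contradiction.
\end{proof}

\section{Kernel representations of full row rank}\label{secProof}

\subsection{Completion of a row}

An arbitrary row $[A_1,A_2]$ need not have an entry of Euler type. We
therefore add the second equation in two stages. First we find a column
$T$ such that no nonzero smooth solution of $A_1\bl v_1+A_2\bl v_2=0$ has
the form $v=T\bl w$. Then we force $v$ to have this form by a single
equation.

\begin{Proposition}\label{column}
Let $A_1,A_2\in\W$ be nonzero. After a translation of $\R^n$, there are
$T_1,T_2\in\W$ with the following properties.
\begin{enumerate}
\item The operator $T_1$ is of Euler type, and there is an admissible set
$Z$ such that $\sigma_{T_1}(x,x)\neq0$ for all $x\in\R^n$ outside
$Z\cup\{0\}$.
\item We have $\D T_1+\D T_2=\D$.
\item If $w\in\Arat$ satisfies $T_1\bl w\in\A$ and
$(A_1T_1+A_2T_2)\bl w=0$, then $w=0$.
\end{enumerate}
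\end{Proposition}

\begin{proof}
Choose nonzero $P_1,P_2\in\W$ with $A_1P_1+A_2P_2=0$. Choose a closed ball
$\mathbb B=\{|x-a|\leq\epsilon\}$ and $0\neq\ell\in\R^n$ such that
$\sigma_{A_1}(x,\ell)\neq0$ on $\mathbb B$. Apply Lemma \ref{barrier} to
\[
\sigma=(|x-a|^2-\epsilon^2)\,\sigma_{A_1}\sigma_{P_1},
\]
and let $h$ be the product of the resulting polynomials $h_j$. Its real
zero set $Z$ contains only finitely many spheres. So we can move the
origin to an interior point of $\mathbb B$ for which $Z$ is admissible.

Choose integers $e,K$ with $2e>\max(\ord P_1,\ord A_2)$ and
$2K>\ord P_1$. Put $N=\ord A_1+2e$ and
\[
T_1=P_1|x|^{2K}+E^eh^N,\qquad T_2=P_2|x|^{2K}+gh^N,
\]
where $g\in\C[x]$. Since $h(0)\neq0$, the operator $T_1$ is of Euler type.
Its symbol is $h^N\sigma_E^e$, so (1) holds. The class of $h^N$ generates
the torsion module $\D/\D T_1$. By Lemma \ref{primitive}, we can therefore
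choose $g$ such that (2) holds. Finally,
\[
A_1T_1+A_2T_2=Qh^N,\qquad\text{where }\ Q=A_1E^e+A_2g.
\]
The operator $Q$ has order $N$ and symbol $\sigma_{A_1}\sigma_E^e$.

Let $w$ be as in (3) and put $w'=h^Nw$, so that $Q\bl w'=0$. Choose
$0\neq f\in\R[x]$ with $fw\in\A$, and put $v=fw'\in\A$. By Lemma
\ref{ore}, there is $Q'$ with $Q'f\in\W Q$ whose symbol is a power of
$\sigma_Q$. Then $Q'\bl v=0$.

We claim that $v$ is flat on each hypersurface $\Gamma_j$ of Lemma
\ref{barrier}. Note that $0\notin\Gamma_j$, and that $\Gamma_j$ is
noncharacteristic for $Q$ and for $P_1|x|^{2K}$. Near each point of a
dense subset of $\Gamma_j$, the polynomial $f$ is an analytic unit times a
power of the coordinate $t=h_j$. There, $w$ and $w'$ have formal Laurent
expansions in $t$ with finite polar parts. Their coefficients are smooth
functions of the other coordinates. If $L$ has order $q$, then
\begin{equation}\label{laurent}
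L\bl(c\,t^i+\cdots)=i(i-1)\cdots(i-q+1)\,
\sigma_L(\cdot,dt)|_{t=0}\;c\,t^{i-q}+\cdots,
\end{equation}
where the omitted terms have higher exponents. Suppose that the expansion
of $w'$ is nonzero. By (\ref{laurent}) for $L=Q$, its lowest exponent lies
in $\{0,\dots,N-1\}$. Hence
\[
P_1|x|^{2K}\bl w=T_1\bl w-E^e\bl w'
\]
has no polar part. By (\ref{laurent}), the same is true for $w$. But then
all exponents of $w'=h^Nw$ are at least $N$, a contradiction. So $v$ is
flat on a dense subset of $\Gamma_j$, and by continuity on all of
$\Gamma_j$.

Each component of the set $U$ of Lemma \ref{barrier} lies inside or
outside $\mathbb B$. The lemma applies to $Q'$ on those outside, because
$E$ is elliptic there. Since $U$ is dense, $\supp v\subseteq\mathbb B$.
If $v\neq0$, let $z$ maximize $|\ell\cdot x|$ on $\supp v$. The support
has interior points, so $z\neq0$. Thus $\sigma_{Q'}(z,\ell)\neq0$, which
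contradicts Holmgren's theorem. Hence $v=0$ and $w=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{completion}]
The statement is invariant under translations. Take $T=[T_1,T_2]^{T}$ from
Proposition \ref{column}, and consider the syzygy module
\[
\mathcal K=\{L\in\D^{1\times2}\mid LT=0\}.
\]
Since $T_1\neq0$, an element of $\mathcal K$ is determined by its second
entry. By Lemma \ref{ore}, there is $L_1\in\mathcal K\cap\W^{1\times2}$
whose second entry $S_1$ is of Euler type, with $\sigma_{S_1}$ a power of
$\sigma_{T_1}$. The module $\mathcal K/\D L_1$ embeds into $\D/\D S_1$, so
it is cyclic by Lemma \ref{primitive}. After clearing denominators, we
obtain $L_2\in\W^{1\times2}$ with
\[
\mathcal K=\D L_1+\D L_2.
\]
Apply Lemma \ref{ore} to $S_1$ and the second entry of $L_2$. This gives
$A,B\in\W$ such that the second entry of $AL_1+BL_2$ vanishes, $B$ is of
Euler type, and $\sigma_B$ is a power of $\sigma_{T_1}$. Then
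\begin{equation}\label{relation}
AL_1+BL_2=0,
\end{equation}
and $B$ satisfies the hypothesis of Proposition \ref{coset}. Let $C$ and
$K$ be as in that proposition. Define $[C_1,C_2]\in\W^{1\times2}$ by
multiplying the row
\[
L_2-C|x|^{-2K}L_1
\]
from the left by a sufficiently high power of $|x|^2$.

Suppose that $v\in\A^2$ is annihilated by $[A_1,A_2]$ and by $[C_1,C_2]$.
Put $u=|x|^{-2K}L_1\bl v$. Then $L_2\bl v=C\bl u$, and (\ref{relation})
gives $(A|x|^{2K}+BC)\bl u=0$. Hence $u=0$, and so $L_1\bl v=L_2\bl v=0$.
Thus all elements of $\mathcal K$ annihilate $v$.

By Proposition \ref{column}(2), there is $Y\in\D^{1\times2}$ with $YT=1$.
The rows of $I_2-TY$ belong to $\mathcal K$. Therefore $v=T\bl w$, where
$w=Y\bl v\in\Arat$. Now $T_1\bl w=v_1$ is smooth and
$(A_1T_1+A_2T_2)\bl w=0$. By Proposition \ref{column}(3), we have $w=0$,
and hence $v=0$.
\end{proof}

\subsection{Removing equations}

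\begin{proof}[Proof of Theorem \ref{main}]
The action of $\W$ on $\A$ is faithful. So a column $Y\in\W^{m\times1}$
satisfies $RY=0$ if and only if $Y\bl\A\subseteq\Sol(R)$. Hence the right
kernel of $R$, which has rank $m-r$, depends only on $\Sol(R)$. This shows
that all kernel representations have rank $r$.

If $n=1$, then $\D$ is a principal ideal domain, and $\D^{1\times k}R$ is
free of rank $r$. After clearing denominators, a basis consists of the
rows of a matrix $XR$ with $X\in\W^{r\times k}$. Since $\A\subset\Arat$,
we have $\Sol(XR)=\Sol(R)$.

Now let $n\geq2$. We may assume that $k>r\geq1$, and it suffices to remove
one equation. The rows of $R$ satisfy a nontrivial relation
\[
A_1R_1+\dots+A_kR_k=0,\qquad A_j\in\W,
\]
say with $A_1\neq0$. We may assume that $A_2\neq0$ as well, since
otherwise we can replace $R_1$ by $R_1-R_2$. Take $C_1,C_2$ from Theorem
\ref{completion}, and replace the two rows $R_1,R_2$ by the single row
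$C_1R_1+C_2R_2$. If $u\in\A^m$ solves the new system, then
$[R_1\bl u,R_2\bl u]^T$ is annihilated by $[A_1,A_2]$ and by $[C_1,C_2]$.
So it is zero, and $u\in\Sol(R)$. The converse inclusion is clear.
\end{proof}

\begin{ex}
The equation $\operatorname{curl}u=0$ on $\R^3$ has rank two. Hence the
smooth gradient fields are defined by two equations with complex
polynomial coefficients. Likewise, the eight Maxwell equations in vacuum
can be replaced by six such equations without changing the smooth
solutions on $\R^4$. No constraint on initial data has to be added.
\end{ex}

By Theorem \ref{main}, we can speak of the rank of a behavior. An
intersection of two behaviors is called a \textbf{regular interconnection}
if its rank is the sum of their ranks, compare \cite{RW}.

\begin{Corollary}\label{interconnection}
Let $n\geq2$, and let $\B'\subseteq\B\subseteq\A^m$ be behaviors of ranks
$r'>r$. Then there is $C\in\W^{(r'-r)\times m}$ with
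$\B'=\B\cap\Sol(C)$, and this interconnection is regular. In particular,
if $r<m$, then there are $m-r$ scalar differential expressions in $u$
whose values determine $u\in\B$.
\end{Corollary}

\begin{proof}
Write $\B=\Sol(R)$, where $R$ has $r$ independent rows. Start with any
kernel representation $C$ of $\B'$. Suppose that $C$ has more than
$r'-r\geq1$ rows. Then the rows of $R$ and $C$ satisfy a nontrivial
relation, and this relation involves a row of $C$. We apply the reduction
from the previous proof to this row and another row of $C$. Repeating this
leads to $r'-r$ rows. They are independent, because $R$ and $C$ together
have rank $r'$. For the last statement, take $\B'=0$.
\end{proof}

\section{Application to linear exact modeling}\label{secApp}

Let $n\geq1$, and let $\Omega\subseteq\A^m$ be any set of signals. The
module
\[
\ann(\Omega)=\{L\in\W^{1\times m}\mid L\bl\omega=0
\text{ for all }\omega\in\Omega\}
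\]
is finitely generated. Its solution set $\B^V_\Omega$ is the smallest
behavior that contains $\Omega$, that is, the $\VMPUM$ of $\Omega$
\cite[Section 4]{SLZ}. Theorem \ref{main} immediately gives the following
result.

\begin{Th}\label{model}
For every $\Omega\subseteq\mathcal C^\infty(\R^n,\C)^m$, the least number
of equations over $\W$ that define $\B^V_\Omega$ is the rank of
$\ann(\Omega)$. This number is at most $m$. In particular, for $m=1$ there
is an operator $P\in\ann(\Omega)$ such that every smooth solution of
$P\bl u=0$ on $\R^n$ is annihilated by all of $\ann(\Omega)$.
\end{Th}

For one nonzero polynomial signal, the $\VMPUM$ is one-dimensional
\cite[Theorem 5.2]{SLZ}. The conclusion of \cite{SLZ} conjectures that
linearly independent signals give a model whose dimension is their number,
and it suggests an extension to rational-exponential signals. For
completeness, we show that both follow from the classical Wronskian
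argument.

\begin{Proposition}\label{span}
Let $\omega_j=q_je^{\lambda_j\cdot x}$ for $1\leq j\leq N$, where
$\lambda_j\in\C^n$ and the entries of $q_j\in\C(x)^m$ have denominators
without real zeros. If these signals are linearly independent over $\C$,
then their $\VMPUM$ equals $\C\omega_1\oplus\dots\oplus\C\omega_N$.
\end{Proposition}

\begin{proof}
Fix $a\in\R^n$. The signals are analytic, so their Taylor series at $a$
are linearly independent. Hence there are rows
$M_1,\dots,M_N\in\C[\partial]^{1\times m}$ such that the rational matrix
$(e^{-\lambda_j\cdot x}M_i\bl\omega_j)_{i,j}$ is invertible at $a$.
Multiplying by its inverse, we get rows $L_i\in\D^{1\times m}$ without
poles at $a$ such that $L_i\bl\omega_j=\delta_{ij}e^{\lambda_j\cdot x}$.
The operators
\[
(\partial_l-(\lambda_i)_l)\,L_i\qquad\text{and}\qquad I_m-\sum_iq_iL_i
\]
annihilate all $\omega_j$. Clearing denominators, we see that they
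annihilate every $u$ in the $\VMPUM$. Thus $u=\sum_ic_i\omega_i$ near $a$,
with uniquely determined $c_i\in\C$. The $c_i$ are locally constant
functions of $a$, hence constant.
\end{proof}

\begin{ex}
By Theorem \ref{model} and Proposition \ref{span}, the model
$\C\cdot(x_1^3-x_2^2)$ from the introduction is the set of all smooth
solutions on $\R^2$ of one equation. Theorem \ref{model} applies equally
to infinite-dimensional models. For instance, given finitely many
polynomial vector fields on $\R^n$, their common smooth first integrals
are the smooth solutions of one equation over $\W$.
\end{ex}

\section*{Conclusion}

For complex-valued smooth signals on $\R^n$, the least number of linear
differential equations with complex polynomial coefficients that define a
behavior is its rank. Thus a basic property of one-dimensional
time-invariant systems holds in every dimension once the coefficients may
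be polynomials.

Our construction has some limitations. It gives no useful bounds on the
orders and degrees of the new equations. It uses complex vector fields
even if the given system is real, so we do not obtain equations with real
coefficients. It also uses that nonzero polynomials act injectively on the
signal space, and therefore it does not cover distributions. These
questions, and the corresponding one for the difference algebras of
\cite{SLZ}, are left for future work.

\end{document}
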